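# Stable, Exponentially Convergent and Composable Reaction Networks: Computable Functions and the Species Cost of Exact Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molecular programs, including biochemical neural networks, are assembled from mass action modules that are usually scheduled by a chemical oscillator. This paper asks what a module can compute without error while its input is still converging, and how many species it needs. We require that, for all exponentially convergent input signals, the output converge exponentially to a function $G$ of the limiting input, and that the trajectory be bounded and free of exponential instability. Sustained oscillations are allowed. For real analytic $G$, we prove that a module with $n$ species exists only if the partial derivatives of $G$ have transcendence degree at most $n$ over the rational functions. Conversely, if this degree is a finite number $r$ and there are $m$ inputs, then near a generic input value an oscillator-free module with at most $r+m+5$ species exists. With more species it can be made bimolecular. Thus the analytic functions that are locally computable in this sense are exactly the differentially algebraic ones, with or without an oscillator. We then determine the degree for mini-batch gradient descent on single-output fully connected sigmoid networks of any depth and width, with the initial weights, data and learning rate as inputs. It equals the total number of neuron evaluations. Exact training in this model therefore costs one species per neuron, per sample and per iteration, up to an additive term independent of the number of iterations.

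## I. Introduction

A molecular circuit in a cell rarely receives a finished number. Its inputs are concentrations produced by sensors or by other circuits, and they are still changing when the computation begins. A part that is to be reused in larger designs must give the right answer regardless of how its inputs approach their final values.

Chemical reaction networks (CRNs) with mass action kinetics are the standard language for such designs. They can be compiled into DNA strand displacement systems [3], and they are Turing universal when the input is supplied as an exact initial concentration [4]. Since all reactions run at once, multi-step programs commonly rely on a chemical oscillator that activates one module after another [5].

Fan, Zhang, Gao and Dochain [1] used this method to build a complete fully connected neural network (FCNN), trained by mini-batch gradient descent (MBGD). Their oscillator has two jobs. It holds back the sigmoid module until the argument of the sigmoid is ready, and it lets the same species be reused for every mini-batch and iteration. The finite length of its phases causes an error, which is bounded from above in [2]. Lemmas 2 and 3 of [1] show that addition and multiplication need no phase of their own, because these modules turn exponentially convergent inputs into exponentially convergent, exact outputs. This raises two questions. Which functions admit such a module? Can an oscillator inside the module enlarge that class, or reduce the number of species?

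Earlier work answers related questions. Chalk et al. [6] characterized composable rate-independent computation, which is confined to piecewise linear functions. For mass action kinetics, Jiang et al. [7], [8] gave sufficient conditions for composability through input-to-state stability, and Anderson and Joshi [9] constructed composable arithmetic modules. The closest result is due to Hemery and Fages [10]. They showed that the functions computable with robustness to perturbations of *all internal concentrations* are the algebraic ones. That requirement excludes the sigmoid, and it is not imposed in [1], where internal species start from prescribed values. To our knowledge, no characterization or species lower bound was known in the latter setting.

This paper supplies both, for real analytic functions and for modules that are bounded, free of exponential instability and exponentially convergent in their output.

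- Section III constructs oscillator-free modules for every differentially algebraic function, near generic input values.
- Section IV proves the main result, the converse. A module with $n$ species computes only functions of differential order at most $n$, whether or not it oscillates.
- Section V shows that a weight obtained by $K$ iterations of MBGD, with batch size $\tilde p$ and $\nu$ sigmoid neurons, has differential order exactly $K\tilde p\nu$ as a function of the initial weights, data and learning rate. Hence species cannot be reused across iterations without giving up one of our requirements.

Differentially algebraic functions form Shannon's class of functions generated by a differential analyzer [11]. Shannon's theorem concerns a trajectory as a function of *time*. It does not restrict the limit of the trajectory as a function of the *input*. Indeed, Euler's $\Gamma$, which is not differentially algebraic [12], can be computed as such a limit [13]. Our result shows that Shannon's restriction returns when the limit must be reached stably, exponentially fast and independently of input transients. All proofs are collected in the Appendix.

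**Notations:** $\|\cdot\|$ is the $\infty$-norm or its induced matrix norm, and distances refer to it. For a multi-index $\alpha$, $\partial^\alpha$ is the corresponding partial derivative. $\mathbb R(u)$ is the field of rational functions of $u=(u_1,\dots,u_m)$. A *box* is a product of bounded nonempty open intervals. Vector fields act on functions as derivations. The letter $C$ denotes constants that may change from line to line.

## II. Preliminaries

### A. Composable Reaction Modules

A mass action system (MAS) has polynomial dynamics. Conversely, a polynomial system is the dynamics of a MAS if every negative term of $\dot x_j$ contains $x_j$ [14]. A term $\pm kx^\mu$ in $\dot x_j$ is realized by a reaction with reactant complex $\mu$ and rate constant $k$ that creates or removes one $X_j$. The MAS is *bimolecular* if each reaction has at most two reactant molecules.

**Definition 1 (Module).** A *module with $n$ species* is a MAS with $m$ input species, whose concentrations $u(t)$ are prescribed, and $n$ further species with a fixed initial state:
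$$
\dot x=f(x,u(t)),\qquad x(0)=x_0,\qquad y=h(x). \tag{1}
$$
The output $h$ is linear, for instance one concentration or a dual-rail difference. Clock species are counted in $n$.

For $\beta>0$, let $\mathcal B_\beta$ be the Banach space of continuous signals $u:[0,\infty)\to\mathbb R^m$ that have a limit $\bar u$ with $e^{\beta t}\|u(t)-\bar u\|\to0$. Its norm is
$$
\|\bar u\|+\sup_{t\ge0}e^{\beta t}\|u(t)-\bar u\|.
$$
Eventually constant signals are dense in it. For open $\Omega\subset\mathbb R^m_{>0}$, the signals with values and limit in $\Omega$ form an open subset $\mathcal B_\beta(\Omega)$.

Let $\Phi(t,s)$ be the transition matrix of the variational equation $\dot\xi=D_xf(x(t),u(t))\,\xi$.

**Definition 2 (Composable Computation).** A module *evaluates* $G:\Omega\to\mathbb R$ *along* a signal $u$ if the solution of (1) exists for all $t\ge 0$ and the following hold.

- **(E)** There are $M,\gamma>0$ with $|y(t)-G(\bar u)|\le Me^{-\gamma t}$ for all $t\ge0$.
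- **(S)** The solution is bounded, and for every $\varepsilon>0$ there is $C$ with $\|\Phi(t,s)\|\le Ce^{\varepsilon t}$ for $0\le s\le t$.

All constants may depend on the signal. The module *composably computes* $G$ on $\Omega$ if it evaluates $G$ along every $u\in\mathcal B_\beta(\Omega)$, for every $\beta>0$.

Only the output has to converge. Condition (S) is a weak form of stability, as the next lemma shows.

**Lemma 1.** *Let $u(t)\to\bar u$, and let $x(t)$ be bounded with $\omega$-limit set $\mathcal A$. Let $\phi_t$ be the flow of $f(\cdot,\bar u)$. If $\limsup_{t\to\infty}t^{-1}\log\max_{\mathcal A}\|D\phi_t\|\le0$, then (S) holds.*

Thus (S) holds if the trajectory approaches any of the following:

- an equilibrium with no eigenvalue of positive real part;
- a periodic orbit with no Floquet multiplier outside the unit circle;
- an invariant torus on which the linearized flow grows polynomially.

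None of these sets needs to be isolated. Both attracting and neutrally stable oscillators are therefore allowed.

### B. Differential Order

**Definition 3 (Differential Order).** For $G$ real analytic on a connected open set, put
$$
\operatorname{ord}G=\operatorname{trdeg}_{\mathbb R(u)}\ \mathbb R(u)\big(\partial^\alpha G:\alpha\in\mathbb Z^m_{\ge0}\big).
$$
The function is *differentially algebraic* if $\operatorname{ord}G<\infty$.

Algebraic functions have order $0$. The exponential, the logarithm and the sigmoid $\sigma(z)=1/(1+e^{-z})$ have order $1$. By analyticity, the order is unchanged when $G$ is restricted to a smaller connected open set.

### C. An Example with Constant Inputs

**Example 1.** Take unit rate constants in
$$
P\rightleftharpoons 2P,\qquad U+B\to U,\qquad B+P\to B+P+Y,
$$
with $p(0)=\frac12$, $b(0)=1$ and $y(0)=0$. For a constant input $u>0$ we have $p(t)=\sigma(t)$ and $b(t)=e^{-ut}$. Hence $y(t)$ converges exponentially to
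$$
G_0(u)=\int_0^\infty e^{-ut}\sigma(t)\,dt .
$$
The limiting equilibrium has eigenvalues $-1,-u,0$. So (E) and (S) hold along every constant signal.

**Lemma 2.** *The function $G_0$ has infinite differential order.*

Three species thus suffice to leave Shannon's class when the input is exactly constant. This particular module gives a wrong answer after a transient in $u$. Theorem 2 will show that no other module can repair this while keeping (E) and (S).

## III. Oscillator-Free Modules: Circuit Design

### A. Tracking Module

Real analytic functions $\psi_1,\dots,\psi_N$ form a *Noetherian chain* if there are polynomials $P_{ij}$ with
$$
\partial\psi_j/\partial u_i=P_{ij}(u,\psi).
$$
The design lets an auxiliary variable $v$ follow the input and moves the concentrations along the graph of $\psi$. For the cosine, this idea appears in [10, Example 5]. It is related to the time change used in [4] and in the sigmoid module of [1].

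Suppose the chain is defined near the closure of a box $\Omega\subset\mathbb R^m_{>0}$. Add a common constant $A>0$ to all its members to make them positive on $\bar\Omega$, and then adjoin $\psi_0=1/(\psi_1\cdots\psi_N)$. The result is again a chain, for which we keep the notation $\psi_j,P_{ij}$. Consider
$$
\dot v=u-v,\qquad \dot c=A-c,\qquad
\dot z_j=z_0z_1\cdots z_N\sum_{i=1}^mP_{ij}(v,z)(u_i-v_i),\quad 0\le j\le N, \tag{2}
$$
with $v(0)=v_0\in\Omega$, $c(0)=A$ and $z(0)=\psi(v_0)$.

**Proposition 1.** *System (2) is a module with $N+m+2$ species, in which the inputs act only as catalysts. With output $z_j-c$, it composably computes the $j$th member of the original chain on $\Omega$. Its whole state converges exponentially to an equilibrium.*

### B. Bimolecular Realization

The usual reduction to degree two introduces one species per monomial [15], but it can create unstable directions. Following the idea of dissipative quadratization of Cai and Pogudin [16], we add correction terms that vanish on the intended trajectory. They are the multiplication blocks of [1].

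**Proposition 2.** *There is a bimolecular module with all the properties in Proposition 1 except the bound on the number of species.*

Every differentially algebraic function belongs to a short chain away from a singular set. This gives the following result.

**Theorem 1.** *Let $G$ be real analytic on a connected open $\Omega\subset\mathbb R^m_{>0}$, with $\operatorname{ord}G=r<\infty$. There is an analytic function $Q\not\equiv0$ on $\Omega$ with the following property. On every box whose closure lies in $\Omega\setminus\{Q=0\}$, $G$ is composably computed by a module with at most $r+m+5$ species, and also by a bimolecular module. In both modules the whole state converges exponentially to an equilibrium.*

## IV. Analysis of Arbitrary Stable Modules

The main result places no restriction on the architecture or the molecularity of the module.

**Theorem 2.** *Let $G$ be real analytic on a connected open $\Omega\subset\mathbb R^m_{>0}$, and let $\beta>0$. Suppose that a module with $n$ species satisfies (E) and (S) along every signal in a nonmeager subset of $\mathcal B_\beta(\Omega)$. Then*
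$$
\operatorname{ord}G\le n .
$$

**Remark 1.** Every open ball is nonmeager. The hypothesis therefore holds as soon as the module tolerates all sufficiently small disturbances of one constant input, measured in the norm of $\mathcal B_\beta$. The decay rate $\beta$ may be as large as we like.

The strategy is to recover every derivative $\partial^\alpha G(\bar u)$ from the state at a late time, with vanishing error, by a semialgebraic rule. The state has only $n$ coordinates besides the input, so any $n+1$ derivatives must be algebraically dependent.

For the rest of the argument, assume the hypothesis of Theorem 2. Fix multi-indices $\alpha_0,\dots,\alpha_n$ and put $k=\max\{1,|\alpha_0|,\dots,|\alpha_n|\}$.

### A. Algebraic Data of the Module

Write $q=(x,u)\in\mathbb R^{n+m}$, and regard $h$ and $G$ as functions of $q$. Let
$$
X_0=(f,0),\qquad X_i=\partial/\partial u_i\quad(1\le i\le m).
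$$
The flow $\varphi_t$ of $X_0$ describes the module with its input held constant. The flow of $X_i$ describes a step in the $i$th input. The error after waiting for a time $t$ is
$$
e_t=h\circ\varphi_t-G .
$$

We use two finiteness facts of a kind familiar from nonlinear control theory [17], [18]. Both follow from the Hilbert basis theorem.

First, finitely many iterated Lie brackets $Y_1,Y_2,\dots$ of $X_0,\dots,X_m$ generate all iterated brackets over the polynomial ring $\mathbb R[q]$. We include the $X_i$ among them. For a word $\omega$ of length at most $k$, possibly empty, let $Y_\omega$ be the corresponding product of the $Y_j$. Each $[Y_j,X_0]$ is a polynomial combination of the generators. The Leibniz rule therefore gives polynomials $B_{\omega\omega'}$ with
$$
Y_\omega X_0-X_0Y_\omega=\sum_{|\omega'|\le k}B_{\omega\omega'}(q)\,Y_{\omega'} . \tag{3}
$$

Second, for a coefficient vector $\lambda=(\lambda_\mu)_{|\mu|\le k}$, write
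$$
\langle\lambda,F\rangle_q=\sum_{|\mu|\le k}\lambda_\mu\,\partial^\mu F(q),
$$
where the derivatives are taken in all $n+m$ variables. The set
$$
\mathcal Z=\{(q,\lambda):\langle\lambda,X_0^jh\rangle_q=0\ \text{ for all } j\ge1\}
$$
is already defined by the equations with $j\le N_0$, for some $N_0$. It consists of the differential functionals whose value on the output does not change with time.

Choose $\ell\ge k+N_0$ so large that every $Y_\omega$ with $|\omega|\le k$ is a real linear combination of products of at most $\ell$ of the $X_i$.

### B. Uniform Estimates

**Lemma 3.** *There are $R,\gamma>0$ with the following property. For every $\varepsilon>0$ there are a constant $C$ and an open ball $\mathcal U\subset\mathcal B_\beta(\Omega)$ such that, for all $u\in\mathcal U$ and $0\le s\le t$,*
$$
\|(x(t),u(t))\|\le R,\qquad |y(t)-G(\bar u)|\le Re^{-\gamma t},\qquad\|\Phi(t,s)\|\le Ce^{\varepsilon t}. \tag{4}
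$$

It matters that $R$ and $\gamma$ are fixed before $\varepsilon$. Let $C_1$ bound the norm of the matrix $(B_{\omega\omega'}(q))$ on $\|q\|\le R$.

The Łojasiewicz inequality [19, Cor. 2.6.7] concerns continuous semialgebraic functions $F_1,F_2$ on a compact semialgebraic set. It states that if $F_2$ vanishes wherever $F_1$ does, then $|F_2|^b\le C|F_1|$ for some integer $b\ge1$. Hence
$$
\operatorname{dist}((q,\lambda),\mathcal Z)^b\le C\max_{1\le j\le N_0}|\langle\lambda,X_0^jh\rangle_q|
\qquad(\|q\|\le R,\ \|\lambda\|\le1). \tag{5}
$$
Now choose the following constants in order, with $a$ a positive integer:
$$
\kappa=\frac{\gamma}{\ell+1},\quad
\theta=\frac{\kappa}{4b},\quad
a\ge\frac{C_1}{\theta},\quad
D>\max\Big\{1,\frac{2\beta}{\kappa},\frac{2a\theta}{\kappa}\Big\},\quad
0<\varepsilon<\frac{\theta}{6(\ell+1)D}. \tag{6}
$$

Take the ball $\mathcal U$ for this $\varepsilon$, and any eventually constant $u^\circ\in\mathcal U$, say $u^\circ(t)=\bar u$ for $t\ge T$. Write $q(t)=(x(t),\bar u)$ for $t\ge T$. Constants $C$ may now depend on $u^\circ$, but never on $s$ or $t$.

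**Lemma 4.** *For all large $t$ and all $s\in[T,t]$, the map $\varphi_{t-s}$ is defined and holomorphic on the complex polydisc of radius $e^{-3\varepsilon t}$ about $q(s)$. It maps this polydisc to within distance $1$ of $q(t)$. On the concentric polydisc of half the radius, the derivatives of $h\circ\varphi_{t-s}$ of order $j\le\ell+1$ are bounded by $Ce^{3j\varepsilon t}$.*

The error is small only at states that can be reached by varying the input. The next lemma converts this into a bound on derivatives.

**Lemma 5.** *For all large $t$, all $s\in[T,t/D]$, and all $i_1,\dots,i_j\in\{0,\dots,m\}$ with $0\le j\le\ell$,*
$$
|X_{i_1}\cdots X_{i_j}e_{t-s}(q(s))|\le Ce^{-\kappa t/2}. \tag{7}
$$

### C. Recovering Derivatives from the State

For $c=(c_\omega)_{|\omega|\le k}$, let $\lambda(q,c)$ be the coefficient vector of the operator $\sum_\omega c_\omega Y_\omega$ at $q$. It is polynomial in $(q,c)$.

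**Definition 4 (Probe).** Let $|\alpha|\le k$ and $0<\tau<1$. The vector $c$ is an *$\alpha$-probe at $(q,\tau)$* if, with $\lambda=\lambda(q,c)$:

1. $\|c\|\le\tau^{-a}$ and $\|\lambda\|\le\tau^{-1/2}$;
2. $\operatorname{dist}((q,\lambda),\mathcal Z)\le\tau$;
3. $\langle\lambda,F\rangle_q=\partial_u^\alpha F(q)$ for every function $F$ of $u$ alone.

Condition 3 prescribes finitely many entries of $\lambda$. The definition is therefore semialgebraic in $(q,\tau,c)$. It involves neither $G$ nor the flow.

**Proposition 3.** *Let $|\alpha|\le k$. For all large $s$ there is an $\alpha$-probe at $(q(s),e^{-\theta s})$. Moreover,*
$$
\langle\lambda(q(s),c),h\rangle_{q(s)}\longrightarrow\partial^\alpha G(\bar u)\qquad(s\to\infty),
$$
*uniformly over all such probes $c$.*

Theorem 2 follows from Proposition 3 by counting dimensions. Together with Theorem 1, it gives the characterization.

**Theorem 3.** *For $G$ real analytic on a connected open $\Omega\subset\mathbb R^m_{>0}$, the following are equivalent.*

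1. *Some module composably computes $G$ on some box in $\Omega$.*
2. *Every point outside a proper analytic subset of $\Omega$ lies in a box on which $G$ is composably computed by a bimolecular module whose state converges to an equilibrium.*
3. *$G$ is differentially algebraic.*

*In that case, the least number of species in item 1, with unrestricted molecularity, lies between $\operatorname{ord}G$ and $\operatorname{ord}G+m+5$. A module that converges to an equilibrium meets the upper bound.*

Locally, then, a stable oscillator adds no analytic function to the class and saves at most $m+5$ species. Neither $\Gamma$ nor the function $G_0$ of Example 1 can be composably computed on any interval.

## V. Application to the Training of Fully Connected Neural Networks

Consider an FCNN with biases, any number of layers of any widths, and one output node $o$. All $\nu$ non-input nodes use the sigmoid. Let $z_j(w,\chi)$ be the net input of node $j$, where $w$ collects the weights and biases and $\chi$ is the feature vector. The network output is $\hat y=\sigma(z_o)$.

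As in [1], the samples $(\chi^l,d^l)$, $1\le l\le p$, are divided into disjoint blocks of size $\tilde p$, which are used cyclically. If $I_k$ is the block used at iteration $k$, MBGD on the squared error reads
$$
w^{k+1}=w^k+\eta\sum_{l\in I_k}\big(d^l-\hat y(w^k,\chi^l)\big)\nabla_w\hat y(w^k,\chi^l). \tag{8}
$$
The inputs are $u=(w^0,\chi^1,\dots,\chi^p,d^1,\dots,d^p,\eta)$. Their number $m$ does not depend on the number of iterations. Signed inputs are represented with a constant offset, which does not affect the differential order.

### A. Differential Order of Sigmoid Programs

A *sigmoid program* with $N$ gates is a computation
$$
\zeta_j=A_j(u,s_1,\dots,s_{j-1}),\qquad s_j=\sigma(\zeta_j+b_j)\quad(1\le j\le N),\qquad G=A_0(u,s), \tag{9}
$$
where the $A_j$ are polynomials and the offsets $b_j$ are nominally zero. The *sensitivity* of gate $j$ is the function $\Delta_j(u)=\partial G/\partial b_j|_{b=0}$.

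**Lemma 6.** *Suppose that, at $b=0$, the functions $\zeta_1,\dots,\zeta_N$ of $u$ are linearly independent over $\mathbb Q$ modulo constants. Then*
$$
\operatorname{ord}G=\dim\operatorname{span}_{\mathbb R}\{\Delta_1,\dots,\Delta_N\}.
$$

The proof uses Ax's theorem [20].

### B. Species Cost of Exact Training

Backpropagation expresses $\nabla_w\hat y$ as a polynomial in the weights, features and activations. So $K$ iterations of (8) form a sigmoid program with $K\tilde p\nu$ gates. It turns out that every gate contributes to the order.

**Theorem 4.** *For every $K\ge1$, every coordinate $G$ of $w^K$, as a function of $u$, has differential order exactly $K\tilde p\nu$. Consequently, on any box of inputs:*

1. *every module that composably computes $G$ has at least $K\tilde p\nu$ species;*
2. *some module of unrestricted molecularity with $K\tilde p\nu+m+3$ species composably computes $G$ and converges to an equilibrium.*

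For the two-two-one network of [1], with $p=4$ and $\tilde p=2$, we have $\nu=3$ and $m=22$. The least number of species then lies between $6K$ and $6K+25$.

The number of species in the circuit of [1] does not depend on $K$, and that circuit is approximate [2]. Theorem 4 shows that no redesign of its oscillator or of its other modules can keep the number of species bounded and deliver $w^K$ in the sense of Definition 2.

## VI. Conclusion

We characterized the real analytic functions that bounded mass action modules without exponential instability can compute locally, at an exponential rate, from converging inputs. They are the differentially algebraic functions. Differential order gives the least number of species up to an additive $m+5$, whether or not an oscillator is used. For MBGD on a single-output sigmoid FCNN, with initial weights, data and learning rate as inputs, this order is the number of neuron evaluations.

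The lower bound concerns exact computation under Definition 2. It makes no claim about approximate modules, modules that converge more slowly, or modules that exploit exponential instability. Example 1 shows that it fails if only constant inputs are considered. The constructions need exact rate constants and initial concentrations, as do those of [1]. It remains to find the corresponding species cost for a prescribed positive error, and the sharp cost for bimolecular modules.

## Appendix

**Proof of Lemma 1:** Given $\varepsilon>0$, choose $t_0>0$ with $\max_{\mathcal A}\|D\phi_{t_0}\|<e^{\varepsilon t_0}$. Since $x(s)$ approaches $\mathcal A$ and $u(s)\to\bar u$, continuous dependence gives $\|\Phi(s+t_0,s)\|\le e^{\varepsilon t_0}$ for all large $s$. Any interval $[s,t]$ splits into such intervals and at most two others of bounded length. On the latter, $\Phi$ is bounded because $D_xf$ is bounded along the trajectory. Multiplying the bounds gives (S). ∎

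**Proof of Lemma 2:** We follow the classical method of proof of Hölder's theorem [12]. The integral gives $G_0(u+1)=-G_0(u)+1/u$.

Suppose that $G_0,\dots,G_0^{(r)}$ are algebraically dependent over $\mathbb R(u)$, with $r$ minimal. Their relations form a prime ideal of height one in $\mathbb R(u)[y_0,\dots,y_r]$. This ideal has a single generator $P$, of total degree $d\ge1$. Normalize one coefficient of degree $d$ to be $1$.

The substitution $u\mapsto u+1$, $y_j\mapsto-y_j+(1/u)^{(j)}$ preserves relations and total degree. It therefore sends $P$ to $(-1)^dP$. Write $P_i$ for the homogeneous parts of $P$. The coefficients of $P_d$ are periodic rational functions, hence constants. Comparing the parts of degree $d-1$ gives
$$
P_{d-1}(u+1;y)+P_{d-1}(u;y)=-\sum_j(1/u)^{(j)}\,\partial P_d/\partial y_j .
$$
So for some rational function $\rho$, the sum $\rho(u+1)+\rho(u)$ has exactly one pole in $\mathbb C$.

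Then $\rho$ has poles. A pole of $\rho$ with largest real part is a pole of the sum. So is a pole with smallest real part, shifted by $-1$. These two points are distinct, a contradiction. ∎

**Proof of Proposition 1:** Every term of $\dot z_j$ contains $z_j$, so (2) is a MAS with catalytic inputs. The value $v(t)$ is a weighted average of $v_0$ and past inputs. Hence it stays in $\bar\Omega$, and it converges exponentially to $\bar u$.

Since $\psi_0\cdots\psi_N=1$, the chain rule shows that $z(t)=\psi(v(t))$ solves (2). The functions $\psi_j$ are Lipschitz on $\bar\Omega$. So the state converges exponentially, and (E) holds.

At the limit, all factors $u_i-v_i$ vanish. The Jacobian is therefore block triangular, with eigenvalues $-1$ and $0$. Lemma 1 gives (S). ∎

**Proof of Proposition 2:** Add a filter $\dot{\hat v}=u-\hat v$ with $\hat v(0)=v_0$, and replace $u$ by $\hat v$ in (2). The previous proof still applies. Write the resulting system as $\dot\xi=F(\xi,u)$, and let $d\ge2$ bound its degree. The input now occurs only in the terms $+u_i$ of $\dot{\hat v}_i$.

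For $1\le|\mu|\le d$, introduce a species of concentration $x_\mu$, with $x_\mu(0)=\xi(0)^\mu$. For the zero multi-index, read $x_\mu$ as $1$. Let $\mathbf e_j$ denote the unit multi-indices. Consider the terms of
$$
\frac{d}{dt}\xi^\mu=\sum_j\mu_j\,\xi^{\mu-\mathbf e_j}F_j .
$$
Each positive term is a multiple of $u_i\xi^{\mu-\mathbf e_j}$, or of $\xi^{\mu-\mathbf e_j}\xi^{\mu'}$ with $|\mu'|\le d$. Each negative term is a multiple of $\xi^\mu\xi^{\mu'}$ with $|\mu'|<d$, because negative terms of $F_j$ contain $\xi_j$. Replacing these monomial factors by the corresponding concentrations defines a bimolecular MAS.

For each $|\mu|\ge2$, choose $j$ with $\mu_j\ge1$ and add to $\dot x_\mu$ the bimolecular correction
$$
k_c\,(x_{\mu-\mathbf e_j}x_{\mathbf e_j}-x_\mu).
$$
The manifold $\{x_\mu=\xi^\mu\}$ is invariant and carries the original dynamics. Hence the state converges exponentially, and (E) holds.

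To check (S), use the coordinates $\xi_j=x_{\mathbf e_j}$ and $\delta_\mu=x_\mu-\xi^\mu$ for $|\mu|\ge2$. By invariance, the limiting Jacobian is block triangular. Its $\xi$-block has eigenvalues $0$ and $-1$.

The correction equals $k_c(\xi_j\delta_{\mu-\mathbf e_j}-\delta_\mu)$, where $\delta_{\mu'}=0$ for $|\mu'|=1$. So the $\delta$-block has the form $L_0-k_c(I-L_1)$, with $L_1$ strictly triangular. Both $L_0$ and $L_1$ are independent of $k_c$ and continuous in $\bar u\in\bar\Omega$. By compactness, this block is Hurwitz for all $\bar u$ once $k_c$ is large. Lemma 1 applies. ∎

**Proof of Theorem 1:** Let $\mathbb F_k$ be the field generated over $\mathbb R(u)$ by the derivatives of $G$ of order at most $k$. Choose $k$ such that $\mathbb F_k$ has transcendence degree $r$. Every $g\in\mathbb F_{k+1}$ is then algebraic over $\mathbb F_k$. Differentiating its minimal equation, and using $\partial_i\mathbb F_k\subset\mathbb F_{k+1}$, gives $\partial_ig\in\mathbb F_{k+1}$. So $\mathbb F_{k+1}$ is closed under differentiation.

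Choose a transcendence basis $\psi_1,\dots,\psi_r$ among the derivatives of $G$. By the primitive element theorem,
$$
\mathbb F_{k+1}=\mathbb R(u,\psi_1,\dots,\psi_{r+1})
$$
for some real linear combination $\psi_{r+1}$ of derivatives of $G$. All these functions are analytic on $\Omega$.

Write $G$ and all $\partial_i\psi_j$ as quotients of polynomials in $(u,\psi)$ with a common denominator $Q=Q(u,\psi(u))\not\equiv0$. Then $\psi_1,\dots,\psi_{r+1},1/Q,G$ is a Noetherian chain of length $r+3$ on $\{Q\ne0\}$. Apply Propositions 1 and 2. ∎

**Proof of Lemma 3:** Let $\mathcal G$ be the given nonmeager set. For a positive integer $R$, let $\mathcal F_R$ consist of the signals that satisfy the first two bounds in (4) with $\gamma=1/R$. By continuous dependence on compact time intervals, $\mathcal F_R$ is relatively closed in $\mathcal B_\beta(\Omega)$. These sets cover $\mathcal G$, so some $\mathcal G\cap\mathcal F_R$ is nonmeager. Fix this $R$.

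Given $\varepsilon$, let $\mathcal F_{R,C}\subset\mathcal F_R$ be the relatively closed subset on which the third bound holds with the integer $C$. By (S), these subsets cover $\mathcal G\cap\mathcal F_R$. One of them therefore has nonempty interior. ∎

**Proof of Lemma 4:** By (4) and variation of constants, the transition matrices of the linearization of $X_0$ along $q(\cdot)$, over subintervals of $[T,t]$, are bounded by
$$
L_t=C(1+t)e^{\varepsilon t}.
$$
Consider a complex solution that starts at time $s$ within $\rho=e^{-3\varepsilon t}$ of $q(s)$. Let $d$ be its deviation from $q(\cdot)$. As long as $\|d\|\le1$,
$$
\|d(t')\|\le L_t\rho+CtL_t\sup_{[s,t']}\|d\|^2\qquad(s\le t'\le t).
$$
Both $L_t\rho$ and $tL_t^2\rho$ tend to $0$. For large $t$, a continuity argument therefore gives $\|d\|\le2L_t\rho\le1$ throughout $[s,t]$. The solution thus exists on $[s,t]$, and it depends holomorphically on its initial value. Cauchy's estimates give the derivative bounds. ∎

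**Proof of Lemma 5:** Put $\rho=e^{-\kappa t}$. For $r\in[0,\rho]^j$, define
$$
\Psi(r)=\exp(r_jX_{i_j})\circ\cdots\circ\exp(r_1X_{i_1})(q(s)),\qquad g=e_{t-s}\circ\Psi .
$$
The left side of (7) is $|\partial_1\cdots\partial_jg(0)|$.

*The values of $g$.* The point $\Psi(r)$ is reached by following $u^\circ$ until time $s$ and then applying a piecewise constant input. An index $0$ means waiting, and an index $i\ge1$ means a step in $u_i$. Afterwards, hold the input constant. For large $t$, all steps occur in $[s,s+1]$, and after time $s$ the input stays within $\ell\rho$ of $\bar u$.

Replace the steps by short ramps. The resulting continuous signals have the same limit. Their distance from $u^\circ$ in $\mathcal B_\beta$ is at most
$$
3\ell\rho\,e^{\beta(s+2)}\le Ce^{-\kappa t/2},
$$
because $s\le t/D$ and $D>2\beta/\kappa$. So they lie in $\mathcal U$ for large $t$. Letting the ramps shrink, we obtain the first two bounds of (4) for the piecewise constant input as well. Since $g(r)$ is its output error at a time not earlier than $t$, we have $|g|\le Re^{-\gamma t}$ on $[0,\rho]^j$.

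*The derivatives of $g$.* The derivatives of $\Psi$ up to order $\ell+1$ are bounded uniformly in $s$, and $\|\Psi(r)-q(s)\|\le C\rho$. Since $\kappa>3\varepsilon$, Lemma 4 applies. It bounds the derivatives of $g$ of order $j+1$ by $Ce^{3(\ell+1)\varepsilon t}$.

*Interpolation.* The integral of $\partial_1\cdots\partial_jg$ over $[0,\rho]^j$ is an alternating sum of the values of $g$ at the vertices. Hence
$$
|\partial_1\cdots\partial_jg(0)|\le2^j\rho^{-j}Re^{-\gamma t}+C\rho\,e^{3(\ell+1)\varepsilon t}.
$$
By (6), $\gamma-j\kappa\ge\kappa$ and $3(\ell+1)\varepsilon<\kappa/2$. This proves (7). ∎

**Proof of Proposition 3:** Write $\tau=e^{-\theta s}$.

*Step 1: Existence of a probe.* For $F$ smooth near $q(s)$, put
$$
V_\omega(t')=\big(Y_\omega(F\circ\varphi_{s-t'})\big)(q(t')),\qquad T\le t'\le s .
$$
We have $\partial_{t'}(F\circ\varphi_{s-t'})=-X_0(F\circ\varphi_{s-t'})$. So (3) gives
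$$
\dot V_\omega=-\sum_{\omega'}B_{\omega\omega'}(q(t'))\,V_{\omega'} .
$$
Thus $V(T)=EV(s)$ for a matrix $E$ that is independent of $F$ and satisfies $\|E\|\le e^{C_1s}$. The operator $\partial_u^\alpha$ is one of the $Y_\omega$. The corresponding row $c$ of $E$ satisfies $\|c\|\le e^{C_1s}\le\tau^{-a}$. With $\lambda=\lambda(q(s),c)$, we obtain
$$
\langle\lambda,F\rangle_{q(s)}=\partial_u^\alpha(F\circ\varphi_{s-T})(q(T)). \tag{10}
$$
Condition 3 of Definition 4 holds because the flow preserves $u$.

Apply (10) to $F=(q-q(s))^\mu/\mu!$. Lemma 4 on the interval $[T,s]$ and Cauchy's estimates give
$$
\|\lambda\|\le Ce^{3k\varepsilon s}\le\tau^{-1/2}
$$
for large $s$. This completes condition 1.

Next apply (10) to $F=X_0^jh$, with $1\le j\le N_0$. The field $X_0$ commutes with its flow and annihilates $G$. Hence Lemma 5, on the interval $[T,s]$, gives
$$
|\langle\lambda,X_0^jh\rangle_{q(s)}|=|\partial_u^\alpha X_0^je_{s-T}(q(T))|\le Ce^{-\kappa s/2}.
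$$
Use (5) for $\lambda/L$, where $L=\max\{1,\|\lambda\|\}$. Since $\mathcal Z$ is invariant under scaling of $\lambda$,
$$
\operatorname{dist}((q(s),\lambda),\mathcal Z)\le CLe^{-\kappa s/(2b)}\le C\tau^{-1/2}\tau^2\le\tau
$$
for large $s$. This is condition 2.

*Step 2: Every probe gives the same limit.* Let $c$ be any $\alpha$-probe at $(q(s),\tau)$, and let $\lambda=\lambda(q(s),c)$. Put $t=Ds$ and $F=h\circ\varphi_{t-s}-h$. Then $h=G+e_{t-s}-F$, so condition 3 gives
$$
\langle\lambda,h\rangle_{q(s)}-\partial^\alpha G(\bar u)=\langle\lambda,e_{t-s}\rangle_{q(s)}-\langle\lambda,F\rangle_{q(s)} . \tag{11}
$$

The first term on the right equals $\sum_\omega c_\omega Y_\omega e_{t-s}(q(s))$. By Lemma 5, its absolute value is at most $Ce^{a\theta s-\kappa Ds/2}$. This tends to $0$ by (6).

For the second term, choose $(q',\lambda')\in\mathcal Z$ within distance $\tau$ of $(q(s),\lambda)$. Since $\theta>3\varepsilon D$, the point $q'$ lies in the smaller polydisc of Lemma 4 for large $s$. The function
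$$
t'\longmapsto\langle\lambda',h\circ\varphi_{t'}\rangle_{q'}
$$
is real analytic on $[0,t-s]$. For $j\ge1$, its $j$th derivative at $0$ is $\langle\lambda',X_0^jh\rangle_{q'}=0$. It is therefore constant, which means that $\langle\lambda',F\rangle_{q'}=0$.

The mean value theorem and Lemma 4 now give
$$
|\langle\lambda,F\rangle_{q(s)}|
\le C\tau(1+\|\lambda\|)\,e^{3(k+1)\varepsilon t}
\le Ce^{-\theta s/2+3(k+1)\varepsilon Ds}.
$$
This also tends to $0$ by (6). Both bounds are independent of the probe, so (11) proves the claim. ∎

**Proof of Theorem 2:** Consider the pairs $(q,\tau)$ at which an $\alpha_i$-probe exists for every $i=0,\dots,n$. For each $i$ the probes form a compact set, so we may define
$$
S_i(q,\tau)=\min\{\langle\lambda(q,c),h\rangle_q:\ c\text{ is an }\alpha_i\text{-probe at }(q,\tau)\}.
$$
By the Tarski–Seidenberg theorem, these functions are semialgebraic. Hence
$$
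\mathcal W=\{(u,S_0(q,\tau),\dots,S_n(q,\tau),\tau):\ q=(x,u)\}\subset\mathbb R^{m+n+1}\times(0,1)
$$
is semialgebraic. It is the image of a set of pairs $(q,\tau)$, so $\dim\mathcal W\le n+m+1$.

For a nonempty semialgebraic set, $\dim(\overline{\mathcal W}\setminus\mathcal W)<\dim\mathcal W$ [19, Prop. 2.8.13]. The slice $\overline{\mathcal W}\cap\{\tau=0\}$ is thus a semialgebraic subset of $\mathbb R^{m+n+1}$ of dimension at most $m+n$. Some nonzero polynomial $P$ vanishes on it. Neither $\mathcal W$ nor $P$ depends on the choice of $u^\circ\in\mathcal U$.

By Proposition 3, the slice contains the point $(\bar u,\partial^{\alpha_0}G(\bar u),\dots,\partial^{\alpha_n}G(\bar u))$. Adding a small constant vector to $u^\circ$ gives another eventually constant signal in $\mathcal U$. So
$$
P\big(u,\partial^{\alpha_0}G(u),\dots,\partial^{\alpha_n}G(u)\big)=0
$$
on an open set, and by analyticity on all of $\Omega$. The multi-indices were arbitrary. Any $n+1$ derivatives of $G$ are therefore algebraically dependent over $\mathbb R(u)$. ∎

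**Proof of Theorem 3:** Theorem 1 gives $3\Rightarrow2$ and the upper bound. The implication $2\Rightarrow1$ is immediate. By Baire's theorem, the signals with values and limit in a box form a nonmeager set. Theorem 2 then gives $1\Rightarrow3$ and the lower bound. ∎

**Proof of Lemma 6:** We use the following case of Ax's theorem [20, Thm. 3]. Let $g_1,\dots,g_L$ be real analytic functions on $\mathbb R^m$ that are $\mathbb Q$-linearly independent modulo constants. Then
$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(g_1,\dots,g_L,e^{g_1},\dots,e^{g_L})\ge L+\operatorname{rank}(\partial g_j/\partial u_i).
$$

Choose real numbers $c_1,\dots,c_m$ successively, each outside a countable set, so that $\zeta_1,\dots,\zeta_N,c_1u_1,\dots,c_mu_m$ remain independent in this sense. The theorem gives transcendence degree at least $N+2m$. By (9), the field in question is generated by the $N+2m$ functions $u_i$, $e^{c_iu_i}$ and $s_j$. In particular, $s_1,\dots,s_N$ are algebraically independent over $\mathbb R(u)$.

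Now let $b$ vary. Since $\sigma'=\sigma(1-\sigma)$, induction gives $\partial s_j/\partial u_i=P_{ij}(u,s)$ with polynomials independent of $b$. Hence $\partial_u^\alpha G=R_\alpha(u,s)$, again with polynomials independent of $b$. Differentiating at $b=0$ yields
$$
(\partial^\alpha\Delta_j)_{\alpha,j}=\Big(\frac{\partial R_\alpha}{\partial s_i}\Big)_{\alpha,i}\Big(\frac{\partial s_i}{\partial b_j}\Big)_{i,j}.
$$
The last matrix is triangular, with nonzero diagonal entries $s_j(1-s_j)$. By algebraic independence and the Jacobian criterion, the matrix $(\partial R_\alpha/\partial s_i)$ has rank $\operatorname{ord}G$ at generic $u$.

At every point $u$, the columns of the left side list all derivatives of the analytic functions $\Delta_j$. Its rank is therefore the dimension of their real span. ∎

**Proof of Theorem 4:** The gates are indexed by triples $(k,l,j)$, where $0\le k<K$, $l\in I_k$ and $j$ is a node. We show that their net inputs are linearly independent modulo constants, and that their sensitivities are linearly independent. All these functions are analytic on $\mathbb R^m$. A linear relation may therefore be tested at arbitrary real inputs.

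Gradients below are taken in $w$. Let $\delta_j(w,\chi)$ be the derivative of $z_o$ with respect to the bias of node $j$, so that $\delta_o=1$. Put
$$
J_l=\sigma'(z_o(w,\chi^l))\,\nabla z_o(w,\chi^l),\qquad H_k=\sum_{l\in I_k}J_lJ_l^\top .
$$
We use three special choices of the inputs.

*(a) Fitted labels.* Take $w^0=w$ and $d^l=\hat y(w,\chi^l)$ for all $l$. Then $w^k=w$ for every $k$ and every $\eta$. The derivative of the $k$th update with respect to $w^k$ is $I-\eta H_k$.

*(b) Saturation.* Mark one sample in each block. Give all marked samples the same positive feature vector $\chi$, and give the other samples componentwise larger features. Take all connection weights positive. Multiply those entering the output node by $\Lambda>0$, and choose the output bias so that $z_o(w,\chi)=0$.

The functions $\nabla z_j$ and $\delta_j$ do not involve the output bias, and they are polynomials in $\Lambda$. The vector $g=\nabla z_o(w,\chi)$ has positive entries. On each unmarked sample, $z_o$ is a positive multiple of $\Lambda$. So $J_l=g/4$ for marked samples. As $\Lambda\to\infty$, $J_l$ is exponentially small for unmarked samples, and so is
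$$
H_k-gg^\top/16 .
$$

*(c) Isolation of a node $j$.* Set to zero all connection weights that enter the layer of $j$, and all that leave the other nodes of this layer. Take the remaining connection weights positive. Then $\delta_j>0$, whereas $\delta_{j'}=0$ for every other node $j'$ in the same or a lower layer.

For such $j'$, the gradients $\nabla z_{j'}(w,\chi')$ and $\nabla z_o(w,\chi)$ have disjoint supports. For $j$ itself,
$$
\nabla z_j(w,\chi')^\top\nabla z_o(w,\chi)=\delta_j(w,\chi)\big(1+\Upsilon(\chi')^\top\Upsilon(\chi)\big). \tag{12}
$$
Here $\Upsilon$ is the output vector of the preceding layer, or the feature vector if $j$ is in the first layer. For positive features, $\Upsilon$ is positive, and it increases strictly when all features increase.

*Step 1: The net inputs.* Suppose that $\sum a_{klj}\,z_j(w^k,\chi^l)$ is constant, with real coefficients not all zero. Let $k$ be the largest iteration with a nonzero coefficient, and put
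$$
\Theta(w)=\sum_{l\in I_k}\sum_ja_{klj}\,z_j(w,\chi^l).
$$
Mark one sample in each block. Let $l_0\in I_0$ and $l_*\in I_k$ be the marked ones. We claim that, identically in $w$ and the features,
$$
\nabla\Theta(w)^\top\nabla z_o(w,\chi^{l_*})=0. \tag{13}
$$

If $k=0$, then $\nabla\Theta=0$ and (13) holds. Suppose $k\ge1$, and differentiate the relation with respect to $d^{l_0}$ at the inputs (a). For $i\ge1$, the vector $\partial w^i/\partial d^{l_0}$ is a polynomial in $\eta$ of degree at most $i$. Its coefficient of $\eta^i$ is $(-1)^{i-1}H_{i-1}\cdots H_1J_{l_0}$, where an empty product is the identity. Taking the coefficient of $\eta^k$ gives
$$
\nabla\Theta^\top H_{k-1}\cdots H_1J_{l_0}=0 .
$$
Under (b), this says that the polynomial $(\nabla\Theta^\top g)(g^\top g)^{k-1}$ in $\Lambda$ is exponentially small, hence zero. Set $\Lambda=1$, and recall that the output bias does not occur in (13). We obtain (13) on an open set of weights and of features in $I_k$. By analyticity it holds everywhere.

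Choose a node $j$ in the highest possible layer such that $a_{klj}\ne0$ for some $l$, and isolate it. By (12) and (13),
$$
\sum_{l\in I_k}a_{klj}\big(1+\Upsilon(\chi^l)^\top\Upsilon(\chi^{l_*})\big)=0
$$
for all positive features. Varying $\chi^l$ shows that $a_{klj}=0$ for $l\ne l_*$. Then $a_{kl_*j}=0$ as well, a contradiction.

*Step 2: The sensitivities.* Let $G$ be coordinate $\iota$ of $w^K$. At the inputs (a), all training errors vanish. To first order, an offset at gate $(k,l,j)$ therefore affects the $k$th update only through the factor $d^l-\hat y$. Hence
$$
\Delta_{klj}=-\eta\big[(I-\eta H_{K-1})\cdots(I-\eta H_{k+1})J_l\big]_\iota\;\sigma'(z_o(w,\chi^l))\,\delta_j(w,\chi^l).
$$
This is a polynomial in $\eta$ of degree at most $K-k$.

Suppose that $\sum a_{klj}\Delta_{klj}=0$, with real coefficients not all zero. Let $k$ now be the smallest iteration with a nonzero coefficient. The coefficient of $\eta^{K-k}$ gives
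$$
\sum_{l\in I_k}\sum_ja_{klj}\,[H_{K-1}\cdots H_{k+1}J_l]_\iota\;\sigma'(z_o(w,\chi^l))\,\delta_j(w,\chi^l)=0 .
$$
Apply (b), marking a sample $l_*\in I_k$ for which some $a_{kl_*j}\ne0$. The polynomial
$$
g_\iota\,(g^\top g)^{K-1-k}\sum_ja_{kl_*j}\,\delta_j(w,\chi)
$$
in $\Lambda$ is exponentially small, hence zero. Since $g_\iota>0$, it follows as in Step 1 that $\sum_ja_{kl_*j}\delta_j\equiv0$. Isolating a node with nonzero coefficient in the highest possible layer gives a contradiction.

*Step 3: Conclusion.* Lemma 6 now gives $\operatorname{ord}G=K\tilde p\nu$, and Theorem 2 gives item 1. The $K\tilde p\nu$ activations, together with $G$, form a Noetherian chain on all of $\mathbb R^m$. Proposition 1 gives item 2. ∎

## References

[1] Y. Fan, X. Zhang, C. Gao, and D. Dochain, "Automatic implementation of neural networks through reaction networks—Part I: Circuit design and convergence analysis," arXiv:2311.18313, 2023.

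[2] Y. Fan, X. Zhang, C. Gao, and D. Dochain, "Automatic implementation of neural networks through reaction networks—Part II: Error analysis," arXiv:2401.07077, 2024.

[3] D. Soloveichik, G. Seelig, and E. Winfree, "DNA as a universal substrate for chemical kinetics," *Proc. Natl. Acad. Sci. USA*, vol. 107, 2010.

[4] F. Fages, G. Le Guludec, O. Bournez, and A. Pouly, "Strong Turing completeness of continuous chemical reaction networks and compilation of mixed analog-digital programs," in *Proc. CMSB*, 2017.

[5] M. Vasić, D. Soloveichik, and S. Khurshid, "CRN++: Molecular programming language," *Natural Computing*, vol. 19, 2020.

[6] C. Chalk, N. Kornerup, W. Reeves, and D. Soloveichik, "Composable rate-independent computation in continuous chemical reaction networks," arXiv:1907.00053, 2019.

[7] R. Jiang, Y. Fan, D. Fan, C. Gao, and D. Dochain, "Input-to-state stability-based chemical reaction networks composition for molecular computations," arXiv:2506.12056, 2025.

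[8] R. Jiang, X. Zhang, C. Gao, and D. Dochain, "Input-to-state stability of chemical reaction networks with application to molecular computation," arXiv:2608.13302, 2026.

[9] D. F. Anderson and B. Joshi, "Chemical mass-action systems as analog computers: Implementing arithmetic computations at specified speed," *Theoret. Comput. Sci.*, 2025.

[10] M. Hemery and F. Fages, "On a model of online analog computation in the cell with absolute functional robustness: Algebraic characterization, function compiler and error control," arXiv:2310.14721, 2023.

[11] C. E. Shannon, "Mathematical theory of the differential analyzer," *J. Math. Phys. (MIT)*, vol. 20, 1941.

[12] O. Hölder, "Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu genügen," *Math. Ann.*, vol. 28, 1887.

[13] D. S. Graça, "Some recent developments on Shannon's general purpose analog computer," *Math. Logic Quart.*, vol. 50, 2004.

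[14] V. Hárs and J. Tóth, "On the inverse problem of reaction kinetics," in *Qualitative Theory of Differential Equations*, Colloq. Math. Soc. János Bolyai, vol. 30, 1981.

[15] D. C. Carothers, G. E. Parker, J. S. Sochacki, and P. G. Warne, "Some properties of solutions to polynomial systems of differential equations," *Electron. J. Differential Equations*, no. 40, 2005.

[16] Y. Cai and G. Pogudin, "Dissipative quadratizations of polynomial ODE systems," in *Proc. TACAS*, 2024.

[17] R. Hermann and A. J. Krener, "Nonlinear controllability and observability," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[18] Y. Wang and E. D. Sontag, "Algebraic differential equations and rational control systems," *SIAM J. Control Optim.*, vol. 30, 1992.

[19] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[20] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, 1971.
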